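# Insufficient Samples under Adversarial Sparse Corruption: A Nearly Minimax Optimal Bilateral Representation for Tensor Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples per subspace are needed for clustering when a fraction $\alpha$ of the entries of every sample may be altered arbitrarily. We consider $P$ fixed tensor subspaces of dimension $r$, with $s\le r$ Gaussian samples in each. The subspaces may intersect, but they must be incoherent, have bounded total overlap, and have affinities bounded away from one. Both $s$ and $r$ are at least polylogarithmic in the size of the data. We propose a convex program that corrects the samples while completing them by hidden data to a tight frame. Followed by a pairwise test, it misclassifies, with high probability, $O(\alpha^2 r\log^2(e/\alpha))$ samples per subspace on average, and none when this quantity is below a small constant. Conversely, if $s\le r/2$, the ambient dimension is at least $Pr$, and $\alpha^2r$ is at least logarithmic, then every method misclassifies $\Omega(\min\{s,\alpha^2r\})$ samples per subspace in the worst case. In this range, the number of samples needed per subspace is therefore $\alpha^2r$, up to the factor $\log^2(e/\alpha)$. The results hold for matrices as well as tensors.

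**Key words.** bilateral representation, insufficient samples, subspace clustering, adversarial corruption, minimax rate

**MSC codes.** 62H30, 62C20, 62F35, 68U10

## 1. Introduction

Self-representation methods for subspace clustering write each sample as a combination of other samples from its subspace. Examples are sparse subspace clustering (SSC) [6], low-rank representation (LRR) [14], and tensor LRR (TLRR) [24]. When a subspace of dimension $r$ contributes only $s\le r$ generic samples, no such combination exists.

Liu and Yan [15] proposed to compensate by adding hidden samples to the dictionary. Ding, Zhao, Yang, Zhou, and Ng [5] developed this idea for tensors, starting from

$$\min_{\mathcal Z_O,\mathcal Z_H}\ \|[\mathcal Z_O;\mathcal Z_H]\|_*\quad\text{s.t.}\quad \mathcal X=\mathcal X*\mathcal Z_O+\mathcal X_H*\mathcal Z_H, \tag{1.1}$$

where $\mathcal X_H$ is unobserved. Eliminating $\mathcal X_H$ gives the relation $\mathcal X=\mathcal X*\mathcal Z+\mathcal L*\mathcal X$, which underlies their bilateral tensor low-rank representation (BTLRR). Their experiments indicate that BTLRR clusters well when the samples are both insufficient and sparsely corrupted.

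The theory in [5] describes the minimizers of BTLRR but does not bound its clustering error. Indeed, the noiseless minimizers in [5, Theorem 3.2] include one with $\mathcal Z=0$. The question behind that work thus remains open: *how insufficient and how corrupted can the samples be before clustering becomes impossible?*

We answer this question for worst-case corruption, up to logarithmic factors, in the model of section 2.2. If a fraction $\alpha$ of each sample is corrupted, then about

$$\alpha^2 r\quad\text{samples per subspace} \tag{1.2}$$

are lost, and the rest can be clustered in polynomial time. Most labels can thus be recovered up to $\alpha\approx\sqrt{s/r}$, and all labels up to $\alpha\approx1/\sqrt r$. Our contributions are the following.

- We give a convex model in which the hidden data complete the corrected samples to a tight frame. We bound deterministically the damage that sparse corruption can do to its representation tensor (Theorem 3.4).
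- We prove an error bound of $O(\alpha^2r\log^2(e/\alpha))$ samples per subspace, and exact clustering when this quantity is small (Theorem 4.1). The subspaces are fixed, incoherent, separated, and of bounded overlap. The coefficients are Gaussian, and $s$ and $r$ are at least polylogarithmic. At any fixed ratio $s/r$, a constant fraction of adversarial corruption costs only a small fraction of the labels.
- We prove that every estimator loses $\Omega(\min\{s,\alpha^2r\})$ samples per subspace when $s\le r/2$, the ambient dimension is at least $Pr$, and $s$ and $\alpha^2r$ are at least logarithmic (Theorem 5.1). This holds for the Gaussian model of clean data used in the simulations of [5].

Section 2 fixes the model and reviews earlier work. Section 3 introduces the representation, and section 4 gives the algorithm and its guarantee. Section 5 gives the lower bound, and section 6 concludes. The longer proofs are in the appendices.

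## 2. Notations and preliminaries

### 2.1. Notations

For $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, we write $\mathcal A_{(j)}=\mathcal A(:,j,:)$ for a lateral slice and $\mathcal A_{(J)}=\mathcal A(:,J,:)$ for a set of slices. The vector $\mathcal A(i,j,:)$ is a tube. Slices are identified with vectors when convenient.

The $k$th frontal slice after the discrete Fourier transform along the tubes is $\bar A^{(k)}$. The tensor-tensor product $*$ and the transpose $\top$ act on these slices as the matrix product and the conjugate transpose [12]. We use

$$\|\mathcal A\|=\max_k\|\bar A^{(k)}\|,\qquad \|\mathcal A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_*,\qquad \|\mathcal A\|_F^2=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_F^2 .$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

Throughout, $n_2=Ps$ with $P\ge2$, each sample has $n=n_1n_3$ entries, $\ell=\log(n_1n_2n_3)$, and $0<\alpha\le1$. "With high probability" means with probability at least $1-(n_1n_2n_3)^{-10}$. For $y\in\mathbb R^d$, define the norm

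$$|y|_\alpha=\min\{\|y_1\|_2+\sqrt{\alpha d}\,\|y_2\|_\infty:\ y=y_1+y_2\}.$$

Then $|y|_\alpha\le\|y\|_2$ and

$$\langle y,u\rangle\le |y|_\alpha\max\{\|u\|_2,\ \|u\|_1/\sqrt{\alpha d}\}. \tag{2.1}$$

### 2.2. Preliminaries

**Definition 2.1 (admissible dictionary).** The tensors $\mathcal D_1,\dots,\mathcal D_P\in\mathbb R^{n_1\times r\times n_3}$ are $(\Lambda,\mu,\kappa)$-*admissible* if the following hold for all $p\ne q$ and all $k$:

- (D1) $\big|\|\bar D_p^{(k)}\|_F^2-r\big|\le\sqrt r$;
- (D2) $\|[\mathcal D_1,\dots,\mathcal D_P]\|^2\le\Lambda$;
- (D3) every row of $\bar D_p^{(k)}$ has squared norm at most $\mu r/n_1$;
- (D4) $\|\mathcal D_p*\mathcal D_p^\top-\mathcal D_q*\mathcal D_q^\top\|_F^2\ge2\kappa r$.

We treat $\Lambda,\mu,\kappa>0$ as constants. Condition (D3) is incoherence in each Fourier slice. Condition (D2) bounds the total overlap and forces $Pr=O(n_1)$.

For orthonormal bases, (D1) is automatic, (D2) holds with some $\Lambda\le P$, and (D4) says that the squared affinity $\|\mathcal D_p^\top*\mathcal D_q\|_F^2/r$ is at most $1-\kappa$. For example, two subspaces may share 99% of their dimensions.

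**Definition 2.2 (data model).** A labeling $\pi$ assigns $s$ of the $n_2$ samples to each subspace. The clean tensor $\mathcal M$ has slices

$$\mathcal M_{(j)}=\mathcal D_{\pi(j)}*\mathcal T_{(j)},$$

where $\mathcal T\in\mathbb R^{r\times n_2\times n_3}$ has independent $\mathcal N(0,1/(rn_3))$ entries. An $\alpha$-*corruption* of $\mathcal M$ is any tensor $\mathcal X$ that differs from $\mathcal M$ in at most $\alpha n$ entries of each lateral slice.

The positions and values of the corrupted entries may depend on the dictionary, the labels, and all the samples. The estimator knows neither the dictionary nor these positions.

**Definition 2.3 (clustering error).** For a partition $\hat\pi$ of the samples, $\operatorname{err}(\hat\pi,\pi)$ is the least number of samples whose deletion makes the two partitions coincide. The usual best-matching accuracy is $1-\operatorname{err}(\hat\pi,\pi)/n_2$.

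We use three standard facts; see [21].

- (G1) If $f$ is $\sigma$-Lipschitz and $g$ is a standard Gaussian vector, then $\mathbb P(f(g)-\mathbb Ef(g)>\sigma t)\le e^{-t^2/2}$.
- (G2) If centered Gaussian processes satisfy $\mathbb E(U_a-U_b)^2\le\mathbb E(V_a-V_b)^2$ for all $a,b$, then $\mathbb E\sup U\le\mathbb E\sup V$.
- (G3) Consider a standard real or complex Gaussian $a\times b$ matrix with $b\le a$. Its singular values lie within $C(\sqrt b+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$. If $b\le a/2$, they exceed $c\sqrt a$ with probability at least $1-Ce^{-ca}$.

The last assertion follows from the small-ball bound $(C\epsilon)^{\beta a}$ for a fixed vector and an $\epsilon$-net of size $(3/\epsilon)^{\beta b}$, where $\beta=1$ in the real case and $\beta=2$ in the complex case.

### 2.3. Related works

#### 2.3.1. Matrix-based methods

The model of fixed subspaces and random samples is due to Soltanolkotabi and Candès [19]. Heckel and Bölcskei [8] analyzed clustering by thresholding inner products. Li and Gu [13] showed that such thresholding can cluster two strongly overlapping subspaces with $s\ll r$. Theirs is the closest result we know for insufficient samples, but its noise is Gaussian and independent of the data. The nonuniqueness of the solutions of latent LRR was shown in [23].

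Deterministic perturbations of SSC were studied by Wang and Xu [22] and by Charles, Jalali, and Willett [3]. With sufficient samples from random subspaces, the guarantees in [3] allow perturbations of norm $O(r^{-1/2})$, or a fraction $O(1/r)$ of missing entries. Low-rank plus sparse decomposition tolerates an adversarial fraction inversely proportional to the rank [2, 9]. It needs a rank deficiency, which insufficient samples need not have.

We borrow several ideas from robust statistics. Controlling a spectral norm to limit the influence of outliers is central to [4], and our condition (R2) is a form of resilience [20]. Those works concern outlying observations, whereas here every row and column of the data may be affected. For entrywise contamination, Loh and Tan [17] estimate correlations one pair at a time. Liu, Park, Rekatsinas, and Tzamos [16] derive lower bounds for mean estimation from couplings in Hamming distance, and we use the same principle.

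#### 2.3.2. Tensor-based methods

Clustering under the tensor-tensor product was introduced in [11]. The recovery guarantees for tensor robust principal component analysis [18] and TLRR [24] concern tensors of low tubal rank, and [5] relates the minimizers of BTLRR to the former problem. We are not aware of an earlier result, for matrices or tensors, that determines the tradeoff between undersampling and adversarial sparse corruption.

## 3. Tight bilateral representation

Problem (1.1) depends on the choice of hidden data. We choose them so that the completed dictionary is a tight frame, as in Naimark's dilation.

**Proposition 3.1.** *Given a tensor $\mathcal W$ and $\sigma>0$, there is a tensor $\mathcal X_H$ with $[\mathcal W,\mathcal X_H]*[\mathcal W,\mathcal X_H]^\top=\sigma^2\mathcal I$ if and only if $\sigma\ge\|\mathcal W\|$. For any such $\mathcal X_H$, the solution of (1.1) with $\mathcal X=\mathcal W$ gives*

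$$\mathcal W=\mathcal W*\mathcal Z_O+\mathcal L_H*\mathcal W,\qquad \mathcal Z_O=\sigma^{-2}\mathcal W^\top*\mathcal W,\qquad \mathcal L_H=\mathcal I-\sigma^{-2}\mathcal W*\mathcal W^\top .$$

*Proof.* A completion exists exactly when $\sigma^2\mathcal I-\mathcal W*\mathcal W^\top$ has positive semidefinite Fourier slices, and then its square root is one. By [24], the unique minimizer of $\|\mathcal Z\|_*$ under a feasible constraint $\mathcal W=\mathcal A*\mathcal Z$ is $\mathcal A^\dagger*\mathcal W$. For $\mathcal A=[\mathcal W,\mathcal X_H]$ we have $\mathcal A^\dagger=\sigma^{-2}\mathcal A^\top$. This gives the stated $\mathcal Z_O$ and $\mathcal X_H*\mathcal Z_H=\mathcal L_H*\mathcal W$. ∎

The representation tensor is thus a multiple of the Gram tensor, and the least energy of a tight completion is $n_1\|\mathcal W\|^2$. We first show that the clean Gram tensor determines the labels. We then minimize this energy to remove the effect of corruption.

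### 3.1. Noiseless data

Let $\mathcal G=\mathcal M^\top*\mathcal M$.

**Definition 3.2 (regularity).** The tensor $\mathcal M$ is $(K,\eta)$-*regular* if the following hold:

- (R1) $\|\mathcal G-\mathcal I\|\le K\sqrt{s/r}$;
- (R2) $|\mathcal M_{(j)}|_\alpha\le\eta$ for all $j$, and for every index set $J$ and every $\mathcal Z\in\mathbb R^{|J|\times1\times n_3}$ with $\|\mathcal Z\|_F\le1$,

$$|\mathcal M_{(J)}*\mathcal Z|_\alpha^2\le\eta^2+\frac Kr\sqrt{s\min\{|J|,s\}} .$$

To compare two samples, we mix them. If $\pi(i)=\pi(j)$, then $(\mathcal M_{(i)}+\mathcal M_{(j)})/\sqrt2$ has the same distribution as $\mathcal M_{(i)}$, a property familiar from characterizations of the normal law [10]. Otherwise, its correlations with the remaining samples are spread over both clusters.

To measure this, let $\phi(u)=e^{-u}-1+u$. For a tube $g$ and $0<\epsilon<1$, set

$$\varphi(g)=\min\big\{(\phi(\|g\|_2^2/2)-\epsilon^2)_+,\ 1/\epsilon\big\}.$$

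Writing $g_{li}=\sqrt r\,\mathcal G(l,i,:)$, define

$$\Delta_{ij}(\mathcal G)=\frac1s\sum_{l\ne i,j}\left[\frac{\varphi(g_{li})+\varphi(g_{lj})}2-\varphi\Big(\frac{g_{li}+g_{lj}}{\sqrt2}\Big)\right]. \tag{3.1}$$

**Theorem 3.3.** *There are positive constants $K,\epsilon,\theta,C$, depending only on $(\Lambda,\mu,\kappa)$, with the following property. Suppose that the dictionary is admissible and $C\ell^3\le s\le r$. Set*

$$\eta^2=K\max\{\alpha\log(e/\alpha),\ \ell^3/r\}. \tag{3.2}$$

*Then, with high probability, $\mathcal M$ is $(K,\eta)$-regular and, for all $i\ne j$,*

$$\Delta_{ij}(\mathcal G)\le\theta\ \text{ if }\pi(i)=\pi(j),\qquad \Delta_{ij}(\mathcal G)\ge3\theta\ \text{ if }\pi(i)\ne\pi(j). \tag{3.3}$$

The proof is in Appendix A.

### 3.2. Corrupted data

Let $\mathcal Y$ be obtained from $\mathcal X$ by setting to zero the $\lfloor\alpha n\rfloor$ entries of largest magnitude in each lateral slice. We propose the convex model

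$$\begin{aligned}\min_{\mathcal W}\ &\|\mathcal W\|\\ \text{s.t. }&\|\mathcal W_{(j)}-\mathcal Y_{(j)}\|_F\le4\eta,\quad \|\mathcal W_{(j)}-\mathcal Y_{(j)}\|_1\le4\eta\sqrt{\alpha n},\quad j=1,\dots,n_2.\end{aligned} \tag{3.4}$$

For a feasible $\mathcal W$, put $\widehat{\mathcal G}=\mathcal W^\top*\mathcal W$. Given $0<\zeta<1$, call the pair $(l,j)$ *damaged* if

$$\|(\widehat{\mathcal G}-\mathcal G)(l,j,:)\|_2>\zeta/\sqrt r .$$

Call sample $j$ *exceptional* if $(l,j)$ is damaged for more than $\zeta s$ indices $l$.

**Theorem 3.4.** *Let $s\le r$, let $\mathcal M$ be $(K,\eta)$-regular, and let $\mathcal X$ be any $\alpha$-corruption of $\mathcal M$. Then $\mathcal M$ is feasible for (3.4). Let $\mathcal W$ be any feasible tensor with $\|\mathcal W\|^2\le1+K\sqrt{s/r}$, for example any minimizer. Then at most $CP\eta^4r$ samples are exceptional, and none is exceptional if $\eta^4r\le c$. The constants $c,C>0$ depend only on $K$ and $\zeta$.*

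The proof is in Appendix B.

### 3.3. Interpretation

With $\mathcal R=\mathcal W-\mathcal M$, we have

$$\widehat{\mathcal G}-\mathcal G=\mathcal A+\mathcal A^\top+\mathcal Q,\qquad \mathcal A=\mathcal M^\top*\mathcal R,\qquad \mathcal Q=\mathcal R^\top*\mathcal R. \tag{3.5}$$

The term $\mathcal A$ pairs errors with clean samples. By (R2), the error in one sample can substantially change its correlation with only $O(\eta^4r)$ clean samples. This is the source of (1.2).

The term $\mathcal Q$ pairs errors with each other, as when many images share an occlusion. Its entries can be as large as $\eta^2$, while the clean correlations have size $r^{-1/2}$. However, $\mathcal Q$ is positive semidefinite, so it tends to increase the spectral norm. The objective of (3.4) limits this increase. Undersampling helps here, since it makes the clean spectrum nearly flat.

## 4. Proposed algorithm

**Algorithm 4.1.** Clustering by tight bilateral representation.

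**Input:** $\mathcal X$, $r$, $s$, $\alpha$, and the constants $K,\epsilon,\theta$ of Theorem 3.3.

1. Solve (3.4) with $\eta$ as in (3.2), and form $\widehat{\mathcal G}=\mathcal W^\top*\mathcal W$.
2. Join samples $i\ne j$ by an edge if $\Delta_{ij}(\widehat{\mathcal G})\le2\theta$.
3. While some three remaining samples span exactly two edges, remove all three.

**Output:** The partition $\hat\pi$ into the remaining connected components and the removed singletons.

Step 3 is the folklore approximation algorithm for cluster vertex deletion.

### 4.1. Complexity analysis

Problem (3.4) is a semidefinite program of size polynomial in $n_1n_2n_3$. By Theorem 3.4 with $K$ doubled, a feasible point within $O(r^{-1/2})$ of the optimal value suffices. Given $\widehat{\mathcal G}$, steps 2 and 3 take $O(n_2^3n_3)$ operations. The algorithm therefore runs in polynomial time, with an exponent independent of $P$, $r$, and $\alpha$.

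### 4.2. Clustering guarantee

**Theorem 4.1.** *There are $c,C>0$, depending only on $(\Lambda,\mu,\kappa)$, with the following property. Suppose that the dictionary is admissible, $C\ell^3\le s\le r$, and $r\ge C\ell^6$. Then, with high probability, simultaneously for all $\alpha$-corruptions of $\mathcal M$, Algorithm 4.1 satisfies*

$$\operatorname{err}(\hat\pi,\pi)\le CP\,\alpha^2r\log^2(e/\alpha).$$

*On the same event, $\operatorname{err}(\hat\pi,\pi)=0$ if $\alpha\log(e/\alpha)\le c/\sqrt r$.*

The proof is in Appendix C.

## 5. Optimality

A *Gaussian dictionary* has independent $\mathcal N(0,1/n)$ entries. Up to scaling, this gives the model of clean data in [5, section 5.2].

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that the dictionary is Gaussian, $n_1\ge Pr$, $C\ell\le s\le r/2$, and $\alpha^2r\ge C\ell$. There are a distribution of $\pi$ and a randomized $\alpha$-corruption such that every estimator satisfies, with high probability,*

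$$\operatorname{err}(\hat\pi,\pi)\ge cP\min\{s,\alpha^2r\}.$$

*If moreover $s\le c\alpha^2r$, the observation coincides with high probability with a tensor of i.i.d. Gaussian entries that is independent of $\pi$.*

Let $\mathfrak R(\alpha)$ be the minimax value of $\mathbb E\operatorname{err}(\hat\pi,\pi)/P$. The infimum is over all estimators. The supremum is over admissible dictionaries, labelings, and possibly randomized rules for choosing an $\alpha$-corruption.

**Corollary 5.2.** *Let $\Lambda\ge\Lambda_0$, $\mu\ge2$, and $\kappa\le1/4$, where $\Lambda_0$ is an absolute constant. There are $c,C>0$, depending only on $(\Lambda,\mu,\kappa)$, such that*

$$c\min\{s,\alpha^2r\}\le\mathfrak R(\alpha)\le C\min\{s,\alpha^2r\log^2(e/\alpha)\}$$

*whenever $n_1\ge Pr$, $C\ell^3\le s\le r/2$, $r\ge C\ell^6$, and $\alpha^2r\ge C\ell$.*

Both statements are proved in Appendix D.

*Remark* 5.3. Within this range, the bounds do not depend on $n_1$ or $n_3$. More pixels and longer tubes therefore cannot replace samples when the corruption is adversarial.

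## 6. Conclusion

For Gaussian samples from admissible tensor subspaces, and in the range of Corollary 5.2, corruption at rate $\alpha$ costs $\alpha^2r$ samples per subspace in the worst case, up to the factor $\log^2(e/\alpha)$. A convex choice of hidden data attains this rate.

We have not closed the logarithmic gap or treated the regime $Pr\gg n_1$. The constants are not optimized, and we make no claim about performance on real images. The guarantees concern the labels, not exact recovery of the clean entries.

## Appendix A. Proof of Theorem 3.3

The main tool is a bound for Gaussian operators with independent blocks. Its first step is a variant of the Chevet–Gordon comparison [7].

**Lemma A.1.** *Let $B_1,\dots,B_L\in\mathbb R^{d\times r}$ satisfy $\|[B_1,\dots,B_L]\|\le\sigma$, and let $T_1,\dots,T_L\in\mathbb R^{r\times s}$ be independent standard Gaussian matrices. For $1\le m\le s$, let $Z_m$ consist of all $(z_1,\dots,z_L)$ such that $\sum_b\|z_b\|_2^2\le1$ and each $z_b\in\mathbb R^s$ has at most $m$ nonzero entries. Put*

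$$\Theta=\sigma\big(\sqrt{m\log(es/m)}+\log^{3/2}(eL)\big).$$

*The following hold with an absolute constant $C$.*

(a) *If $\|B_b\|_F\le F$ for all $b$, then $\mathbb E\sup_{Z_m}\|\sum_bB_bT_bz_b\|_2\le C(F+\Theta)$.*

(b) *If all rows of all $B_b$ have norm at most $\beta$, then*

$$\mathbb E\sup_{Z_m}\Big|\sum_bB_bT_bz_b\Big|_\alpha\le C\big(\beta\sqrt{\alpha d\log(e/\alpha)}+\Theta\big).$$

*Both suprema are $\sigma$-Lipschitz functions of $(T_b)$.*

*Proof.* Let $\|\cdot\|_\circ$ denote either norm. It is dominated by $\|\cdot\|_2$, which gives the Lipschitz claim and shows that its dual unit ball lies in the Euclidean unit ball.

*Step 1: reduction to one column per block.* Write $z_b=\lambda_bv_b$, where $\|\lambda\|_2\le1$ and each $v_b$ is an $m$-sparse unit vector. For $u$ in the dual unit ball, put $x_b=\lambda_bB_b^\top u$. Compare the processes

$$U=\sum_b\langle x_b,T_bv_b\rangle,\qquad V=\sum_b\big(\langle g_b,x_b\rangle+\|x_b\|_2\langle h_b,v_b\rangle\big),$$

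where $g_b,h_b$ are independent standard Gaussian vectors. For two choices of the indices, block $b$ contributes to $\mathbb E(V-V')^2-\mathbb E(U-U')^2$ the amount

$$\|x_b-x_b'\|_2^2-2\big(\|x_b\|_2\|x_b'\|_2-\langle x_b,x_b'\rangle\big)\langle v_b,v_b'\rangle\ge(\|x_b\|_2-\|x_b'\|_2)^2\ge0.$$

Also $\sum_b\|x_b\|_2\le\sigma$ by the Cauchy–Schwarz inequality. Hence (G2) gives

$$\mathbb E\sup U\le\mathbb E\sup_{\|\lambda\|_2\le1}\Big\|\sum_b\lambda_bB_bg_b\Big\|_\circ+\sigma\,\mathbb E\max_{b,\,|S|=m}\|(h_b)_S\|_2 .$$

The last term is at most $C\Theta$, by (G1) and a union bound over the $L\binom sm$ choices.

*Step 2: chaining over the weights.* Let $q=\lceil\log_4L\rceil$. Rounding each $|\lambda_b|$ up to an element of $\{1,2^{-1},\dots,2^{-q}\}$ gives a vector of squared norm at most $5$. By convexity, it suffices to maximize over $\lambda$ with entries in $\{\pm2^{-j}:0\le j\le q\}$ and $\|\lambda\|_2^2\le5$.

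Let $\lambda^j$ retain the entries of modulus at least $2^{-j}$, and let $\lambda^{-1}=0$. The vector $\lambda^j$ has at most $5\cdot4^j$ nonzero entries, so it takes at most $\exp(C4^j\log(eL))$ values. It also determines $\lambda^{j-1}$. Set

$$w_j=\sum_b\lambda_b^jB_bg_b,\qquad t_j=5-\|\lambda^j\|_2^2 .$$

In case (a), define $f(y,t)=(\|y\|_2^2+tF^2)^{1/2}$. In case (b), let $\tau=\beta\sqrt{10\log(e/\alpha)}$ and define

$$f(y,t)=\Big(\sum_{i=1}^d\mathbb E\big(|y_i+\beta\sqrt t\,\xi|-\tau\big)_+^2\Big)^{1/2},\qquad \xi\sim\mathcal N(0,1).$$

In both cases $f$ is 1-Lipschitz in $y$.

The increment $w_j-w_{j-1}$ is a centered Gaussian vector independent of $w_{j-1}$. Its total variance is at most $F^2(t_{j-1}-t_j)$ in case (a). Each of its coordinates has variance at most $\beta^2(t_{j-1}-t_j)$ in case (b). Since $f^2$ is a sum of convex functions of single coordinates,

$$\mathbb E\big[f(w_j,t_j)^2\mid w_{j-1}\big]\le f(w_{j-1},t_{j-1})^2 .$$

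The increment is also the image of a standard Gaussian vector under a map of norm at most $2^{-j}\sigma$. Thus (G1) yields

$$\mathbb P\big(f(w_j,t_j)-f(w_{j-1},t_{j-1})>2^{-j}\sigma x\big)\le e^{-x^2/2}.$$

The expected maximum of this difference over $\lambda^j$ is at most $C\sigma\sqrt{\log(eL)}$. Summing over $j$, we obtain

$$\mathbb E\max_\lambda f(w_q,t_q)\le f(0,5)+C\sigma\log^{3/2}(eL).$$

This proves (a). For (b), Jensen's inequality gives $|y|_\alpha\le f(y,t)+\tau\sqrt{\alpha d}$. The bound $\mathbb E(|\xi|-x)_+^2\le e^{-x^2/2}$ gives $f(0,5)^2\le5\beta^2\alpha d$, which completes the proof. ∎

In the rest of this appendix, constants may depend on $(\Lambda,\mu,\kappa)$. Every union bound is over polynomially many events in $n_1n_2n_3$, so deviations of order $\sqrt\ell$ in (G1) suffice.

Let $\bar T_p^{(k)}\in\mathbb C^{r\times s}$ be the $k$th Fourier slice of the coefficients of cluster $p$. Its entries are independent Gaussians of variance $1/r$. They are real at self-conjugate frequencies and circular complex otherwise. Distinct frequencies are independent, apart from conjugate symmetry.

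*Proof of (R1).* Fix $k$ and order the samples by cluster. Put

$$D=[\bar D_1^{(k)},\dots,\bar D_P^{(k)}],\qquad H=D^*D,\qquad T=\operatorname{diag}(\bar T_1^{(k)},\dots,\bar T_P^{(k)}).$$

The Gram slice is $G=T^*HT$, and $\|\mathbb EG-I\|\le r^{-1/2}$ by (D1).

We use Gaussian decoupling, as in [1]. Let $T'$ be an independent copy of $T$. Then $T_\pm=(T\pm T')/\sqrt2$ are independent copies of $T$, and

$$T^*HT-T'^*HT'=T_+^*HT_-+T_-^*HT_+ .$$

By Jensen's inequality, the $L^q$ norm of $\|G-\mathbb EG\|$ is at most twice that of $\|T_+^*HT_-\|$. We take $q=\lceil20\ell\rceil$.

Condition on $T_+$ and set $B_p=r^{-1/2}T_+^*H_p$, where $H_p$ is the $p$th block column of $H$. Separate real and imaginary parts, which costs an absolute factor. Lemma A.1(a) with $m=s$, together with (G1), bounds the conditional $L^q$ norm of $\|T_+^*HT_-\|$ by

$$C\Big(\max_p\|B_p\|_F+\frac{\Lambda\|T_+\|}{\sqrt r}\big(\sqrt s+\ell^{3/2}\big)\Big).$$

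By (G3), $\|T_+\|$ has $L^q$ norm at most $C$. Moreover,

$$\mathbb E\|B_p\|_F^2=\frac s{r^2}\|H_p\|_F^2\le\frac{\Lambda^2s}r,$$

and $\|B_p\|_F$ is $(\Lambda/r)$-Lipschitz in the underlying standard Gaussians. Hence $\max_p\|B_p\|_F$ has $L^q$ norm at most $C\sqrt{s/r}$. Since $s\ge\ell^3$, the same bound holds for $\|G-\mathbb EG\|$. Markov's inequality and a union bound over $k$ give (R1). ∎

*Proof of (R2).* Extend $\mathcal Z$ by zero outside $J$. Let $z_{p,k}\in\mathbb C^s$ be the part of $n_3^{-1/2}\bar Z^{(k)}$ belonging to cluster $p$. Then $\sum_{p,k}\|z_{p,k}\|_2^2\le1$, and each $z_{p,k}$ has at most $m=\min\{|J|,s\}$ nonzero entries. If $f_k$ are the orthonormal inverse Fourier vectors, then

$$\mathcal M_{(J)}*\mathcal Z=\sum_{p,k}\big(f_k\otimes\bar D_p^{(k)}\big)\,\bar T_p^{(k)}z_{p,k}.$$

The matrices $f_k\otimes\bar D_p^{(k)}$ have rows of squared norm at most $\mu r/n$. Their concatenation has squared norm at most $\Lambda$.

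Combine conjugate frequencies, and split $\bar T_p^{(k)}$ and $z_{p,k}$ into real and imaginary parts. The sum becomes four sums of the form in Lemma A.1(b), with

$$d=n,\qquad L\le Pn_3,\qquad \beta=2\sqrt{\mu/n},\qquad \sigma=2\sqrt{\Lambda/r}.$$

That lemma, (G1), and a union bound over $m$ give, for all $J$ and $\mathcal Z$,

$$|\mathcal M_{(J)}*\mathcal Z|_\alpha^2\le C\Big(\alpha\log(e/\alpha)+\frac{\ell^3+m\log(es/m)}r\Big).$$

For $K$ large, the case $m=1$ gives $|\mathcal M_{(j)}|_\alpha\le\eta$. The second part of (R2) follows from $m\log(es/m)\le2\sqrt{ms}$. ∎

*Proof of (3.3).* If $g$ is a centered Gaussian tube whose covariance has eigenvalues $\omega=(\omega_k)$, then

$$\mathbb E\,\phi(\|g\|_2^2/2)=\Phi(\omega):=\prod_k(1+\omega_k)^{-1/2}-1+\frac12\sum_k\omega_k .$$

On the nonnegative orthant, $0\le\partial_k\Phi(\omega)\le\|\omega\|_1$. Therefore

$$|\Phi(\omega)-\Phi(\omega')|\le(\|\omega\|_1+\|\omega'\|_1)\,\|\omega-\omega'\|_1. \tag{A.1}$$

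For a direction $h$, put $y_k=h_k/(1+\omega_k)$. The second derivative of $\Phi$ in this direction is

$$\prod_k(1+\omega_k)^{-1/2}\Big[\frac14\Big(\sum_ky_k\Big)^2+\frac12\sum_ky_k^2\Big]\ \ge\ \frac{e^{-\|\omega\|_1/2}}{4(1+\|\omega\|_1^2)}\Big(\sum_kh_k\Big)^2. \tag{A.2}$$

The inequality follows by applying Cauchy–Schwarz to $\sum h_k=\sum y_k+\sum\omega_ky_k$. In particular, $\Phi$ is convex.

Let $\omega_{pq}$ have entries $\|(\bar D_q^{(k)})^*\bar D_p^{(k)}\|_F^2/(rn_3)$, and let $a_{pq}=\|\omega_{pq}\|_1$. Conditions (D1) and (D2) give $\sum_qa_{pq}\le2\Lambda$. Define

$$\Gamma_{pp'}=\sum_q\Big[\frac{\Phi(\omega_{pq})+\Phi(\omega_{p'q})}2-\Phi\Big(\frac{\omega_{pq}+\omega_{p'q}}2\Big)\Big].$$

Every summand is nonnegative, and $\Gamma_{pp}=0$. For $p\ne p'$, condition (D4) reads $a_{pp}+a_{p'p'}-2a_{pp'}\ge2\kappa$. Thus $|a_{pq}-a_{p'q}|\ge\kappa$ for $q=p$ or $q=p'$, and (A.2) yields

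$$\Gamma_{pp'}\ge4\theta,\qquad \theta:=\frac{e^{-\Lambda}\kappa^2}{128(1+4\Lambda^2)} .$$

It remains to show that $|\Delta_{ij}(\mathcal G)-\Gamma_{pp'}|\le\theta$ for $p=\pi(i)$ and $p'=\pi(j)$.

Let $\mathcal V$ be one of $\mathcal M_{(i)}$, $\mathcal M_{(j)}$, and $(\mathcal M_{(i)}+\mathcal M_{(j)})/\sqrt2$. Given $\mathcal V$, the tubes $g_l=\sqrt r\,\mathcal M_{(l)}^\top*\mathcal V$ with $l\ne i,j$ are independent centered Gaussians. If $\pi(l)=q$, the covariance of $g_l$ has eigenvalues

$$\omega_q(\mathcal V)=\big(\|(\bar D_q^{(k)})^*\bar V^{(k)}\|_2^2/n_3\big)_k .$$

In the three cases, the mean of this vector is $\omega_{pq}$, $\omega_{p'q}$, and their average, respectively.

Each $\bar V^{(k)}$ is Gaussian with covariance of norm at most $\Lambda/r$. By (G1) and (D2), with the required probability,

$$\max_q\|\omega_q(\mathcal V)-\mathbb E\omega_q(\mathcal V)\|_1\le C\sqrt{\ell/r},\qquad \sum_q\|\omega_q(\mathcal V)\|_1\le\Lambda\|\mathcal V\|_F^2\le C .$$

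By (A.1), $\sum_q\Phi(\omega_q(\mathcal V))$ is then within $C\sqrt{\ell/r}$ of $\sum_q\Phi(\mathbb E\omega_q(\mathcal V))$.

For $u=\|g\|_2^2/2$, the inequality $\phi(u)\le\min\{u,u^2\}$ gives

$$0\le\phi(u)-\varphi(g)\le\epsilon\sqrt{\phi(u)}+\epsilon\,\phi(u)^2\le\epsilon(u+u^2).$$

Also $\mathbb E(u+u^2)\le\|\omega\|_1+\|\omega\|_1^2$ for a Gaussian tube with eigenvalues $\omega$. Hence the conditional mean of $s^{-1}\sum_{l\ne i,j}\varphi(g_l)$ is within $C\epsilon+C/s$ of $\sum_q\Phi(\omega_q(\mathcal V))$. The term $C/s$ accounts for the two omitted indices.

The variables $\varphi(g_l)$ lie in $[0,1/\epsilon]$, and their conditional means sum to at most $Cs$. By Bernstein's inequality and a union bound,

$$|\Delta_{ij}(\mathcal G)-\Gamma_{pp'}|\le C\Big(\epsilon+\sqrt{\frac\ell{\epsilon s}}+\frac\ell{\epsilon s}\Big)\quad\text{for all }i\ne j.$$

Choose $\epsilon$ small, and then choose the constant in $s\ge C\ell^3$ large. The right side is then at most $\theta$. ∎

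## Appendix B. Proof of Theorem 3.4

**Lemma B.1.** *If $|\mathcal M_{(j)}|_\alpha\le\eta$ for all $j$, then $\mathcal M$ is feasible for (3.4).*

*Proof.* Let $v,x,y$ be the $j$th slices of $\mathcal M,\mathcal X,\mathcal Y$. Let $\Omega$ be the corrupted set and $H$ the zeroed set. Then

$$y-v=x_{\Omega\setminus H}-v_{\Omega\cup H}.$$

Since $|\Omega\setminus H|\le|H\setminus\Omega|$ and $H$ holds the largest entries of $x$,

$$\|x_{\Omega\setminus H}\|_2\le\|x_{H\setminus\Omega}\|_2=\|v_{H\setminus\Omega}\|_2\le\eta .$$

Also $\|v_{\Omega\cup H}\|_2\le\sqrt2\,\eta$. Thus $y-v$ has norm at most $(1+\sqrt2)\eta$ and at most $2\alpha n$ nonzero entries. Both constraints follow. ∎

Put $\delta=K\sqrt{s/r}$ and use the notation of (3.5). Both $\mathcal W$ and $\mathcal M$ are feasible, so

$$\|\mathcal R_{(j)}\|_F\le8\eta,\qquad \|\mathcal R_{(j)}\|_1\le8\eta\sqrt{\alpha n}.$$

We have $\|\mathcal A(J,j,:)\|_F=\sup_{\|\mathcal Z\|_F\le1}\langle\mathcal M_{(J)}*\mathcal Z,\mathcal R_{(j)}\rangle$. Hence (2.1) and (R2) give

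$$\|\mathcal A(J,j,:)\|_F^2\le64\eta^2\Big(\eta^2+\frac Kr\sqrt{s\min\{|J|,s\}}\Big). \tag{B.1}$$

The next lemma is where the spectral norm is used.

**Lemma B.2.** *For every index set $J$, there is a decomposition $\mathcal Q(J,J,:)=\mathcal Q'+\mathcal Q''$ with*

$$\max_{j\in J}\|\mathcal Q'_{(j)}\|_F^2\le256\,\delta\eta^2,\qquad \|\mathcal Q''\|_F\le4\|\mathcal A(J,J,:)\|_F .$$

*Proof.* Work in one Fourier slice, restricted to $J\times J$. There $\widehat G\preceq(1+\delta)I$ and $G\succeq(1-\delta)I$, so

$$0\preceq Q\preceq2\delta I-A-A^* .$$

Let $Q''$ be the spectral part of $Q$ with eigenvalues above $4\delta$, and let $Q'=Q-Q''$. Then

$$\tfrac12\|Q''\|_F^2\le\langle Q'',Q-2\delta I\rangle\le\langle Q'',-A-A^*\rangle\le2\|Q''\|_F\|A\|_F .$$

Moreover, $(Q')^2\preceq4\delta Q$, so column $j$ of $Q'$ has squared norm at most $4\delta Q_{jj}$.

This construction respects conjugate symmetry and so defines real tensors. The average of $Q_{jj}$ over the Fourier slices is $\|\mathcal R_{(j)}\|_F^2\le64\eta^2$. Averaging the squared bounds over the slices proves the lemma. ∎

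*Proof of Theorem 3.4.* Feasibility is Lemma B.1. Every minimizer therefore has $\|\mathcal W\|^2\le\|\mathcal M\|^2\le1+\delta$.

Constants below depend only on $K$ and $\zeta$. We may assume $\eta^4r\le c_0s$ for a small constant $c_0$. Otherwise the first claim is trivial for $C\ge1/c_0$, and the second is vacuous for $c\le c_0$.

Call a tube *large* if its norm exceeds $\zeta/(3\sqrt r)$. If $j$ is exceptional, then the $j$th lateral slice of one of $\mathcal A$, $\mathcal A^\top$, $\mathcal Q$ has more than $\zeta s/3$ large tubes.

*1. The linear terms.* Suppose that $\mathcal A_{(j)}$ has at least $m$ large tubes, where $1\le m\le s$. By (B.1) and $s\le r$,

$$\frac{\zeta^2m}{9r}\le64\eta^2\Big(\eta^2+K\sqrt{m/r}\Big).$$

This quadratic inequality in $\sqrt{m/r}$ gives $m\le C_1\eta^4r$. Take $c_0\le\zeta/(3C_1)$. Then $m=s$ is impossible, and every lateral slice of $\mathcal A$ has at most $C_1\eta^4r\le\zeta s/3$ large tubes.

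In total, $\mathcal A^\top$ has at most $C_1Ps\,\eta^4r$ large tubes. So at most $3C_1P\eta^4r/\zeta$ of its lateral slices have more than $\zeta s/3$ of them. If $C_1\eta^4r<1$, it has no large tubes.

*2. The quadratic term.* Let $E$ be the set of $j$ for which $\mathcal Q_{(j)}$ has more than $\zeta s/3$ large tubes, and suppose that $E$ is nonempty. With $c_1=\zeta^3/27$, each $j\in E$ satisfies

$$c_1s/r\le\|\mathcal Q_{(j)}\|_F^2\le\|\mathcal R\|^2\,\|\mathcal R_{(j)}\|_F^2\le256(1+K)\eta^2 .$$

Thus $s/r\le C\eta^2$, and (B.1) implies

$$\|\mathcal A(J,J,:)\|_F^2\le C|J|\eta^4\quad\text{for every }J. \tag{B.2}$$

For small $c_0$, we also have $256\,\delta\eta^2\le256K\sqrt{c_0}\,s/r\le c_1s/(4r)$.

Apply Lemma B.2 with $J=\{1,\dots,n_2\}$. Every $j\in E$ has $\|\mathcal Q''_{(j)}\|_F^2\ge c_1s/(4r)$. By (B.2),

$$|E|\,\frac{c_1s}{4r}\le CPs\,\eta^4,$$

so $|E|\le CP\eta^4r$. Together with step 1, this proves the first claim.

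Finally, fix $j\in E$. Let $J$ consist of $j$ and the indices of $\lfloor\zeta s/3\rfloor+1$ large tubes of $\mathcal Q_{(j)}$, so that $|J|\le3s$. The same argument on this $J$ gives $c_1s/(4r)\le Cs\eta^4$. Hence $E$ is empty when $\eta^4r$ is below a small constant, which proves the second claim. ∎

## Appendix C. Proof of Theorem 4.1

**Lemma C.1.** *Assume (R1). If $\zeta$ is small enough in terms of $K,\epsilon,\theta$, then $|\Delta_{ij}(\widehat{\mathcal G})-\Delta_{ij}(\mathcal G)|<\theta$ whenever neither $i$ nor $j$ is exceptional.*

*Proof.* The function $\varphi$ takes values in $[0,1/\epsilon]$ and vanishes when $\|g\|_2^2\le2\epsilon$. Its Lipschitz constant $L_\epsilon$ depends only on $\epsilon$.

At most $2\zeta s$ indices $l$ have $(l,i)$ or $(l,j)$ damaged. Together they change (3.1) by at most $4\zeta/\epsilon$.

For every other $l$, each of the three arguments of $\varphi$ moves by at most $\sqrt2\,\zeta$. If $\zeta\le\sqrt\epsilon/4$, the value of $\varphi$ can change only when the clean argument has squared norm at least $\epsilon$. By (R1), $\sum_{l\ne i}\|g_{li}\|_2^2\le K^2s$, and likewise for $j$. So each of the three arguments is that large for at most $2K^2s/\epsilon$ indices. The total change is at most $4\zeta(1+\sqrt2K^2L_\epsilon)/\epsilon$. ∎

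*Proof of Theorem 4.1.* Work on the event of Theorem 3.3, which depends only on $\mathcal M$. Fix $\zeta$ as in Lemma C.1, and let $B$ be the set of exceptional samples. By (3.3), two samples outside $B$ are adjacent if and only if they have the same label.

Every triple removed in step 3 therefore meets $B$. These triples are disjoint, so at most $2|B|$ samples outside $B$ are removed. The remaining graph is a disjoint union of cliques, and its components agree with $\pi$ on the surviving samples outside $B$. Thus $\operatorname{err}(\hat\pi,\pi)\le3|B|$.

By (3.2),

$$\eta^4r=K^2\max\{\alpha^2r\log^2(e/\alpha),\ \ell^6/r\}.$$

Choose the constant in $r\ge C\ell^6$ so that $K^2\ell^6/r$ is below the constant $c$ of Theorem 3.4. If the second term attains the maximum, then $B$ is empty. Otherwise, both conclusions follow directly from Theorem 3.4. ∎

## Appendix D. Proofs of Theorem 5.1 and Corollary 5.2

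The adversary makes $m$ samples in each cluster independent of all other samples. The correlations between these $m$ samples and the rest of their cluster are removed by corrupting the rest, which spreads the cost over the whole cluster. All constants in the next two proofs are absolute.

**Lemma D.1.** *Assume the hypotheses of Theorem 5.1, and let $\ell\le m\le\min\{s,c_0\alpha^2r\}$ for a small constant $c_0$. Fix $\pi$ and a set $F$ containing $m$ samples from each cluster. Then $\mathcal M$ can be coupled with a tensor $\mathcal X'$ such that*

1. *$\mathcal X'_{(F^c)}$ has the same law as $\mathcal M_{(F^c)}$;*
2. *$\mathcal X'_{(F)}$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $\mathcal X'_{(F^c)}$;*
3. *$\mathcal X'$ is an $\alpha$-corruption of $\mathcal M$ with probability at least $1-e^{-12\ell}$.*

*Proof.* Condition on $\mathcal T$. The clusters are then independent. Consider one cluster, with coefficient tensor $\mathcal T_p$. Its $n_1$ horizontal slices, transposed and multiplied by $\sqrt n$, are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^{sn_3}$. Here $\Sigma$ is the block circulant matrix of $\mathcal T_p^\top*\mathcal T_p$.

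Use the block index 1 for coordinates of samples in $F$, and the index 2 for the others. By (G1) and (G3), there is a constant $\nu\in(0,1/4]$ such that, with probability at least $1-e^{-13\ell}$, every cluster satisfies

$$\Sigma\succeq2\nu I,\qquad \|\Sigma_{11}-I\|\le C\sqrt{m/r},\qquad \max_a\|\Sigma_{21}(a,:)\|_2\le C\sqrt{m/r}. \tag{D.1}$$

The first bound uses $s\le r/2$. For the third, a squared row norm is an average over frequencies of terms $\|T_1^*t\|_2^2$. In each term, $T_1$ is an $r\times m$ Gaussian matrix and $t$ is an independent Gaussian vector, both with entries of variance $1/r$.

We couple $\mathcal N(0,\Sigma)$ with $\mathcal N(0,\Sigma')$, where $\Sigma'=\operatorname{diag}(I,\Sigma_{22})$, independently for every horizontal slice and every cluster. Any such coupling gives properties 1 and 2. If (D.1) fails, we use the independent coupling.

If (D.1) holds, put $S=\Sigma-\nu I\succeq\nu I$. Take independent vectors $h,h'\sim\mathcal N(0,I)$ and $w\sim\mathcal N(0,S_{22}-S_{21}S_{11}^{-1}S_{12})$, and set

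$$y=\begin{bmatrix}S_{11}^{1/2}h\\ S_{21}S_{11}^{-1/2}h+w\end{bmatrix},\qquad y'=\begin{bmatrix}\sqrt{1-\nu}\,h\\ S_{21}S_{11}^{-1/2}h'+w\end{bmatrix}.$$

These vectors have covariances $\Sigma-\nu I$ and $\Sigma'-\nu I$. By (D.1), every coordinate of $y-y'$ has standard deviation at most $C\sqrt{m/r}$.

Given $(y,y')$, couple $\mathcal N(y_a,\nu)$ and $\mathcal N(y'_a,\nu)$ maximally, independently over the coordinates $a$. The resulting vectors have laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$. For $c_0$ small, they differ in coordinate $a$ with probability at most

$$\frac{\mathbb E|y_a-y_a'|}{\sqrt{2\pi\nu}}\le C\sqrt{m/r}\le\frac\alpha2 .$$

The fraction of changed entries in a sample is thus an average of $n_1$ independent variables in $[0,1]$, each of mean at most $\alpha/2$. By Hoeffding's inequality, it exceeds $\alpha$ with probability at most $e^{-n_1\alpha^2/2}$. Since $n_1\alpha^2\ge r\alpha^2\ge C\ell$, a union bound over the samples gives property 3. ∎

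*Proof of Theorem 5.1.* Let $m=\min\{s,\lfloor c_0\alpha^2r\rfloor\}$. For $C$ large, $m\ge100\ell$. Fix a set $F$ of $Pm$ samples, and fix the labels outside $F$, with $s-m$ in each cluster. Label $F$ uniformly at random, subject to each label occurring $m$ times.

The adversary draws $\mathcal X'$ from the coupling of Lemma D.1, conditionally on $(\pi,\mathcal T,\mathcal M)$. It outputs $\mathcal X'$ if this is an $\alpha$-corruption, and $\mathcal M$ otherwise. By properties 1 and 2, $\mathcal X'$ is independent of $\pi$. If $m=s$, all its entries are i.i.d. Gaussian, which proves the last assertion of the theorem.

Now fix the partition returned by the estimator on input $\mathcal X'$, and let $d=\lfloor Pm/20\rfloor$. At most $\binom{Pm}dP^dP!$ labelings of $F$ agree with this partition after $d$ deletions. The number of balanced labelings of $F$ is

$$\frac{(Pm)!}{(m!)^P}\ge\frac{P^{Pm}}{(e\sqrt m)^P}.$$

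Since $P\ge2$ and $m\ge100$,

$$\mathbb P\big(\operatorname{err}(\hat\pi(\mathcal X'),\pi)\le d\big)\le(20e)^{Pm/20}(e\sqrt m)^PP^{P-19Pm/20}\le e^{-Pm/4}.$$

By property 3, the error on the actual observation exceeds $Pm/20$ with high probability. ∎

*Proof of Corollary 5.2.* The upper bound follows from Theorem 4.1 and $\operatorname{err}\le Ps$. The failure event contributes at most $1$ to the risk.

For the lower bound, we check that a Gaussian dictionary is $(\Lambda_0,2,1/4)$-admissible with high probability. Its Fourier slices have independent Gaussian entries of variance $1/n_1$. Conditions (D1) and (D3) follow from (G1), and (D2) follows from (G3) and $n_1\ge Pr$.

For (D4), fix a frequency and omit it from the notation. Since $D_pD_p^*$ has rank at most $r$, condition (D1) gives

$$\|D_pD_p^*\|_F^2\ge(r-\sqrt r)^2/r\ge0.9r .$$

Given $D_p$, the variable $\|D_p^*D_q\|_F^2$ has mean $r\|D_p\|_F^2/n_1\le(r+\sqrt r)/2$. Its square root is $\sqrt{\Lambda_0/n_1}$-Lipschitz in standard Gaussians, so (G1) bounds the variable by $0.6r$. Therefore $\|D_pD_p^*-D_qD_q^*\|_F^2\ge0.6r$ at every frequency, which gives (D4).

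Thus, for any estimator, admissibility and the error bound of Theorem 5.1 hold together with probability at least $1/2$. By averaging, some fixed admissible dictionary and labeling have $\mathbb E\operatorname{err}(\hat\pi,\pi)\ge\frac c2P\min\{s,\alpha^2r\}$. ∎
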